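# Subadditive Costs with Small Correlation Gap Are Approximately Submodular with Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who knows only the marginal distributions of her demands often treats them as independent. Her worst possible loss is governed by the correlation gap of the cost function, taken over all marginals. We determine, up to polylogarithmic factors, which monotone subadditive costs on $n$ binary demands have a small gap. Call a cost a *menu cost* if each customer is served by one of $m$ options, sets of options have a monotone submodular cost, and the cheapest choice is made. We prove that sums of menu costs have gap $O(\log(nm)/\log\log(nm))$, which is tight. Our main theorem is a converse: every monotone subadditive cost with gap $\kappa$ is within a factor $O(\kappa\log^2 n)$ of a sum of menu costs with $O(n^3)$ options per customer, each defined by a matroid. The representation is existential, and it fails if either the menus or subadditivity is dropped. One consequence is that adding polynomially many recourse choices to a subadditive cost raises its gap by at most a polylogarithmic factor.

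*Subject classifications:* stochastic optimization; correlation gap; submodularity; subadditivity; matroids.

## 1. Introduction

Consider a carrier that must commit to depots and routes before it learns which customers will order. Its records show how often each customer orders, but say little about which customers order together. The carrier will probably plan as though orders were independent. For some cost structures this is harmless, and for others it is a serious mistake. We ask what distinguishes the two.

Let $V$ be the set of customers, and let $h(\mathbf x,S)$ be the cost of decision $\mathbf x$ when the set $S\subseteq V$ requires service. Customer $i$ belongs to $S$ with a known probability $p_i$. The independent model solves

$$\text{(SP)}\qquad \min_{\mathbf x}\ \mathbb E\,h(\mathbf x,R(p)),$$

where $R(p)$ contains each $i$ independently with probability $p_i$. The distributionally robust model, in the tradition of Scarf (1958), solves

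$$\text{(DRSP)}\qquad \min_{\mathbf x}\ G(\mathbf x),\qquad G(\mathbf x)=\max_{\mu}\ \mathbb E_{S\sim\mu}\,h(\mathbf x,S),$$

where $\mu$ ranges over all distributions with marginals $p$.

Agrawal, Ding, Saberi, and Ye (2012) compared the two models through the *price of correlations* (POC). For monotone costs, they bounded it by $e/(e-1)$ under submodularity (see also Calinescu et al. 2007), and by $2\beta$ given a $\beta$-budget-balanced cross-monotonic cost-sharing scheme. They also found a subadditive cost with POC nearly $\sqrt{|V|}$. Subadditivity holds whenever solutions for two groups of customers can be merged, so it is the usual situation in covering and network design. Their example led them to seek a description of the costs with small POC.

Cost sharing supplies only a sufficient condition. For set cover and vertex cover, $\beta$ can be forced to be polynomially large (Immorlica et al. 2008). Yet the universal algorithms of Grandoni et al. (2013) and Gupta et al. (2024) implicitly give logarithmic bounds for these problems.

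Later work applied the underlying *correlation gap* to mechanism design (Yan 2011). It also refined the gap for matroids (Husić et al. 2022), for nonmonotone submodular functions (Rubinstein and Singla 2017, Chekuri and Livanos 2021), and under limited independence (Ramachandra 2026). For weighted rank functions, Chekuri et al. (2014) showed by duality that a small gap is equivalent to the existence of a good contention resolution scheme. Böhm et al. (2023) asked whether good cost sharing makes a function nearly submodular, and showed that a logarithmic loss is unavoidable for Steiner tree. We know of no earlier theorem that derives submodular structure from a small correlation gap. This paper proves one.

### 1.1. Correlation Gap and Menu Costs

Throughout, $n=|V|\ge2$. A *cost function* is a nondecreasing $f:2^V\to\mathbb R_+$ with $f(\varnothing)=0$. It is *subadditive* if $f(S\cup T)\le f(S)+f(T)$ for all $S,T$. We write $f(i)$ for $f(\{i\})$ and $y(A)$ for $\sum_{i\in A}y_i$. All implied constants are absolute.

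**Definition 1.** Let $F(p)=\mathbb E f(R(p))$, and let $f^+(p)$ be the largest value of $\mathbb E f(S)$ over random sets with marginals $p$. The *correlation gap* $\kappa(f)$ is the least $\kappa\ge1$ such that $f^+(p)\le\kappa F(p)$ for every $p\in[0,1]^V$.

We consider problems with finitely many decisions and $h(\mathbf x,S)=a(\mathbf x)+f_{\mathbf x}(S)$, where $a\ge0$ and each $f_{\mathbf x}$ is a cost function. If $\mathbf x_I$ solves (SP) and $\mathbf x_R$ solves (DRSP), then $\mathrm{POC}=G(\mathbf x_I)/G(\mathbf x_R)$, with $0/0=1$.

**Definition 2.** Give each customer $i$ a nonempty *menu* $E_i$ of at most $m$ options. The menus are disjoint, with union $E$. Let $g$ be a submodular cost function on $E$. An *assignment* $\sigma$ picks $\sigma(i)\in E_i$ for each $i$. The function

$$f(S)=\min_\sigma\ g(\sigma(S))$$

is a *menu cost with $m$ options*. If $g$ is the rank function of a matroid, $f$ is a *min-rank function*. We write $\mathcal M_m$ for the class of finite sums of menu costs with $m$ options.

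Members of $\mathcal M_m$ are subadditive cost functions, and $\mathcal M_1$ is the class of submodular cost functions. In set cover, for example, a customer's options are the sets that contain her, and $g$ charges once for each set used.

### 1.2. Our Results

- *Choice costs little.* Every member of $\mathcal M_m$ has gap $O(\log(nm)/\log\log(nm))$, and this order is attained.

- *A small gap forces menu structure.* Every subadditive cost function with gap $\kappa$ is within a factor $O(\kappa\log^2n)$ of a positive combination of min-rank functions with $O(n^3)$ options. Hence a family of subadditive costs has polylogarithmic gap if and only if it is within a polylogarithmic factor of sums of menu costs with polynomial menus.

- *Constant factors for packing constraints.* Suppose the rank function of a downward-closed set system has constant gap. Then it is within a constant factor of a single min-rank function with $n^{O(\log n)}$ options.

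- *Applications.* We bound POC for shared resources with concave costs and for directed Steiner tree. We also prove that a small gap of a subadditive cost survives the addition of recourse choices, up to a polylogarithmic factor.

The representations are existence results, and we do not claim that they can be computed efficiently. For general subadditive costs they do not separate constant gaps from logarithmic ones.

Section 2 states and proves the characterization. Section 3 shows its limits, and §4 gives the applications.

## 2. Characterizing Small POC

**Theorem 1.** *Let $\ell=\ln(en^2m)$. Every $f\in\mathcal M_m$ has $\kappa(f)=O(\ell/\ln\ell)$. Moreover, if $f$ is a single menu cost, then for every $p$ there is one assignment $\sigma$ such that*

$$\mathbb E\,g(\sigma(S))\le O(\ell/\ln\ell)\,F(p)$$

*for every random set $S$ with marginals $p$.*

The main result is the converse.

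**Theorem 2.** *For every subadditive cost function $f$ there is a nonnegative combination $\tilde f$ of min-rank functions, each with at most $26n^3$ options, such that*

$$f(S)\le\tilde f(S)\le O\big(\kappa(f)\log^2n\big)\,f(S)\qquad\text{for all }S\subseteq V.$$

*The function $\tilde f$ is also a single menu cost with $n^{O(\log n)}$ options.*

**Corollary 1.** *For a subadditive cost function $f$, let $\gamma(f)$ be the infimum of all $\gamma\ge1$ such that $f\le\tilde f\le\gamma f$ for some $\tilde f\in\mathcal M_{26n^3}$. Then*

$$\kappa(f)=O(\gamma(f)\log n)\qquad\text{and}\qquad\gamma(f)=O(\kappa(f)\log^2n).$$

The *rank function* of a nonempty downward-closed family $\mathcal D\subseteq2^V$ is $f(S)=\max\{|W|:W\subseteq S,\ W\in\mathcal D\}$. It is subadditive. For these functions the approximation factor need not depend on $n$.

**Theorem 3.** *Let $f$ be the rank function of a downward-closed family, and let $\kappa=\kappa(f)$. There is a min-rank function $\rho$ with $n^{O(\log n)}$ options such that $f\le2\rho\le O(\kappa\ln(2\kappa))f$.*

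### 2.1. From Correlation Gap to POC

Parts (b) and (c) of the next lemma restate arguments of Agrawal et al. (2012, §2.1 and Lemma 6). They show that $\kappa$ is exactly the worst POC that a subadditive cost can cause.

**Lemma 1.**

(a) *For cost functions, $\kappa(f_1+f_2)\le\max\{\kappa(f_1),\kappa(f_2)\}$. If $f\le\tilde f\le\gamma f$, then $\kappa(f)\le\gamma\kappa(\tilde f)$.*

(b) *$\mathrm{POC}\le\max_{\mathbf x}\kappa(f_{\mathbf x})$.*

(c) *If $f$ is subadditive and $1\le\kappa'<\kappa(f)$, some problem whose only second-stage costs are $f$ and $0$ has $\mathrm{POC}>\kappa'$.*

*Proof.* Part (a) follows by taking expectations. For (b), let $\kappa$ be the maximum. Then

$$G(\mathbf x_I)\le\kappa\,\mathbb E h(\mathbf x_I,R(p))\le\kappa\,\mathbb E h(\mathbf x_R,R(p))\le\kappa\,G(\mathbf x_R).$$

For (c), choose $p$ with $f^+(p)>\kappa'F(p)$. Here $F(p)>0$, because $f^+(p)\le\sum_ip_if(i)\le nF(p)$. Let the two decisions be to pay $f(S)$, or to pay a flat fee slightly above $F(p)$. □

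Corollary 1 follows from Theorems 1 and 2 and part (a).

### 2.2. Proof of Sufficiency

By Lemma 1(a), it suffices to prove the second assertion of Theorem 1. Fix a menu cost and a vector $p$, and write $F=F(p)$. For $B\subseteq E$, define the *price* of customer $i$ by

$$\lambda_i(B)=\min_{a\in E_i}\big[g(B\cup\{a\})-g(B)\big].$$

Prices do not increase as $B$ grows, and $\lambda_i(\varnothing)=f(i)$. If $\sigma_B$ picks the minimizing options, submodularity gives $g(\sigma_B(S))\le g(B)+\sum_{i\in S}\lambda_i(B)$. For $m=1$ this is the bound used by Calinescu et al. (2007).

Call $i$ *rare* if $p_i<1/n$, and *common* otherwise. A rare $i$ is the only rare member of $R(p)$ with probability at least $p_i(1-1/n)^{n-1}\ge p_i/e$. These events are disjoint, so $\sum_{i\text{ rare}}p_if(i)\le eF$. Put $\Psi(B)=\sum_{i\text{ common}}p_i\lambda_i(B)$. Every $S$ with marginals $p$ then satisfies

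$$\mathbb E\,g(\sigma_B(S))\le g(B)+\Psi(B)+eF.\tag{1}$$

Also $\Psi(\varnothing)\le nF$, so we may assume $F>0$.

Let $R=R(p)$, let $\sigma_R^*$ be an optimal assignment for $R$, and let $U=\sigma^*_R(R)$. Then $\mathbb E g(U)=F$. The next lemma shows that $U$ is likely to lower the prices even of customers outside $R$. It is a weighted version of the principle that short explanations generalize (Blumer et al. 1987).

**Lemma 2.** *Fix $B\subseteq E$ and $\theta\in(0,1)$. For common $i$, let $q_i=\Pr[\lambda_i(B\cup U)\le\theta\lambda_i(B)]$, so that $q_i\ge p_i>0$. Then*

$$\sum_{i\text{ common}}p_i\lambda_i(B)\ln(1/q_i)\le\ell F/\theta.$$

*Proof.* Write $\lambda_i=\lambda_i(B)$. Number the common customers of positive price so that $\lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}:=0$. Start with $K_0=\varnothing$. Put $K_t=K_{t-1}\cup\{\sigma_R^*(t)\}$ if $t\in R$ and $\lambda_t(B\cup K_{t-1})>\theta\lambda_t$. Otherwise put $K_t=K_{t-1}$.

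An insertion at step $t$ increases $g(B\cup K_{t-1})$ by more than $\theta\lambda_t$. The total increase is at most $g(B\cup U)-g(B)\le g(U)$. Summation by parts gives

$$\sum_{t=1}^r(\lambda_t-\lambda_{t+1})\,\mathbb E|K_t|\le F/\theta.\tag{2}$$

Fix $t$, and let $X_i$ be the indicator of $i\in R$. For $i\le t$, consider the event $\lambda_i(B\cup K_t)\le\theta\lambda_i$. It is determined by $K_t$, it has probability at most $q_i$, and it is certain given $X_i=1$. So the law of $K_t$ given $X_i=1$ has relative entropy at least $\ln(1/q_i)$ with respect to the law of $K_t$. The mutual information $I(K_t;X_i)$ is therefore at least $p_i\ln(1/q_i)$. Since the $X_i$ are independent,

$$\sum_{i\le t}p_i\ln(1/q_i)\le I(K_t;X_1,\dots,X_t)\le H(K_t).$$

Let $\pi_a=\Pr[a\in K_t]$. Subadditivity of entropy and Jensen's inequality give

$$H(K_t)\le\sum_{a\in E}\pi_a\ln\frac e{\pi_a}\le\mathbb E|K_t|\,\ln\frac{e\,nm}{\mathbb E|K_t|}\le\ell\,\mathbb E|K_t|.$$

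The last step uses $\mathbb E|K_t|\ge p_1\ge1/n$, which holds because customer 1 causes an insertion whenever she is present. Multiply by $\lambda_t-\lambda_{t+1}$, sum over $t$, and apply (2). □

*Proof of Theorem 1.* Let $B_j$ be the union of the first $j$ sets in a sequence of independent copies of $U$. Then $\mathbb E g(B_j)\le jF$. The numbers $u_j=\mathbb E\Psi(B_j)/(\ell F)$ are nonincreasing, and $u_0\le n$.

For fixed $B$ we have $\mathbb E\lambda_i(B\cup U)\le(\theta+1-q_i)\lambda_i(B)$, and $1-q_i\le\ln(1/q_i)$. Lemma 2 therefore gives $u_{j+1}\le\theta u_j+1/\theta$. If $u_j>1$, the choice $\theta=u_j^{-1/2}$ yields $u_{j+1}\le2\sqrt{u_j}$. The same inequality is trivial if $u_j\le1$. Hence $u_j\le4n^{2^{-j}}$, and $u_{j_0}\le8$ for $j_0=\lceil\log_2\log_2n\rceil$.

Next take $\theta=1/2$ and add copies in batches of $d=\lceil\sqrt\ell\rceil$. For fixed $B$, Lemma 2 shows that customers with $q_i<1/d$ contribute at most $2\ell F/\ln d$ to $\Psi(B)$. A batch halves the price of any other common customer with probability at least $1-1/e>1/2$. Her expected price thus falls to at most $3/4$ of its value. It follows that

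$$u_{j+d}-\frac2{\ln d}\le\frac34\Big(u_j-\frac2{\ln d}\Big).$$

After $t=\lceil4\ln\ell\rceil$ batches we have $u_j\le4/\ln\ell+8/\ell$, where $j=j_0+td$. Thus

$$\mathbb E\big[g(B_j)+\Psi(B_j)\big]\le\Big(j_0+td+\frac{4\ell}{\ln\ell}+8\Big)F=O\Big(\frac\ell{\ln\ell}\Big)F.$$

Some outcome $B$ of $B_j$ meets this bound, and (1) completes the proof. □

### 2.3. Proof of Necessity

Fix a subadditive cost function $f$ and put $\kappa=\kappa(f)$. We first split $f$ into scales. At each scale we use the gap to show that all cheap sets lie inside a small number of sets, called containers, that are themselves fairly cheap at that scale. Finally, random labels make the containers almost disjoint, and this lets us realize all of them as low-rank sets of one matroid.

For $\delta>0$, call $W$ *$\delta$-expensive* if $f(A)\ge\delta|A|$ for every $A\subseteq W$. Let $\alpha_\delta(S)$ be the largest size of a $\delta$-expensive subset of $S$. Then $\alpha_\delta$ is nondecreasing and subadditive, and

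$$\alpha_\delta(S)\le\min\{|S|,\ f(S)/\delta\}.$$

Put $V_\delta=\{i:\delta\le f(i)\le4n\delta\}$. Sums over $\delta$ run through all integer powers of two. The next lemma uses the uniform-price argument known from approximating subadditive functions by fractionally subadditive ones (Dobzinski 2007).

**Lemma 3.** *For every $S$, $\ f(S)\le2\sum_\delta\delta\,\alpha_\delta(S\cap V_\delta)$.*

*Proof.* Let $v(\delta)=\max_{W\subseteq S}(f(W)-\delta|W|)$, and let $W$ attain the maximum. For $A\subseteq W$, subadditivity and optimality give

$$f(A)\ge f(W)-f(W\setminus A)\ge\delta|A|.$$

So $W$ is $\delta$-expensive, and $v(\delta)-v(2\delta)\le\delta|W|\le\delta\alpha_\delta(S)$. The function $v$ vanishes for large $\delta$ and tends to $f(S)$ as $\delta\to0$. Hence $f(S)\le\sum_\delta\delta\alpha_\delta(S)$.

A customer with $f(i)<\delta$ lies in no $\delta$-expensive set, so

$$\alpha_\delta(S)\le\alpha_\delta(S\cap V_\delta)+|\{i\in S:\delta<f(i)/(4n)\}|.$$

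After multiplying by $\delta$ and summing, the last term contributes at most $\sum_{i\in S}f(i)/(2n)\le f(S)/2$. □

The gap concerns product distributions, but the container argument produces conditioned ones. The following lemma connects the two.

**Lemma 4.** *Let $\mathcal I$ be a nonempty downward-closed family of subsets of a finite set $D$. Let $y\in[0,1]^D$, and let $k$ be a positive integer. Define a distribution on $\mathcal I$ by $\nu(I)\propto\prod_{i\in I}(y_i/k)$. Suppose that*

$$\Pr_{I\sim\nu}[I\cup\{i\}\in\mathcal I]\ge1/2\tag{3}$$

*for every $i\in D$. Then $R=R(y/5)$ can be coupled with a union $Y$ of $k$ members of $\mathcal I$ so that $\Pr[i\in R\setminus Y]\le e^{-k/8}y_i/5$ for every $i$.*

*Proof.* Let $Y$ be the union of independent samples $I_1,\dots,I_k$ from $\nu$. Let $a_i$ be the number of $j$ with $I_j\cup\{i\}\in\mathcal I$. By (3) and Hoeffding's inequality, $\Pr[a_i<k/4]\le e^{-k/8}$.

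Condition on the $k$ sets $I_j\setminus\{i\}$, which determine $a_i$. Each of the $a_i$ samples that can contain $i$ does so independently, with odds $y_i/k$. The conditional probability that $i\in Y$ is therefore $1-(1+y_i/k)^{-a_i}$. When $a_i\ge k/4$, this is at least $1-1/(1+y_i/4)\ge y_i/5$.

Order $D$. Let $Y_{<i}$ be the part of $Y$ preceding $i$, and let $\pi_i=\Pr[i\in Y\mid Y_{<i}]$. Since the sets $I_j\setminus\{i\}$ determine $Y_{<i}$,

$$\pi_i\ge\frac{y_i}5\,\Pr[a_i\ge k/4\mid Y_{<i}].$$

Now generate $Y$ and $R$ in this order from independent uniform variables $\zeta_i\in[0,1]$. Put $i\in Y$ if $\zeta_i<\pi_i$, and $i\in R$ if $\zeta_i<y_i/5$. Both sets have the required laws, and

$$\Pr[i\in R\setminus Y]=\mathbb E\,(y_i/5-\pi_i)^+\le e^{-k/8}y_i/5.\qquad\square$$

We treat two settings at once.

- **(A)** $\delta>0$ is arbitrary and $k=\lceil8\ln n\rceil$.
- **(B)** $f$ is the rank function of a downward-closed family, $\delta=1$, and $k=\lceil8\ln(2\kappa)\rceil$.

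In both, put

$$\Lambda=40\kappa k,\qquad\eta=\frac{1+4\ln n}{k\ln2}.$$

Since $n\ge2$, we have $\eta\le1$ in (A). In (B) we have $\eta=O(\log n)$.

**Lemma 5.** *In either setting, for every integer $s\ge2$ there is a family $\mathcal C_s$ of at most $(n+1)^{\eta s}$ subsets of $V$ such that:*

(i) *every $S$ with $f(S)\le s\delta/\Lambda$ is contained in a member of $\mathcal C_s$;*

(ii) *every $C\in\mathcal C_s$ has $\alpha_\delta(C)\le2s$.*

This is a container statement in the sense of Balogh et al. (2015) and Saxton and Thomason (2015). Step 2 below is a weighted form of the hard-core algorithm of Campos and Samotij (2024, Theorem B). Campos and Cheng (2026) develop that approach toward a different conclusion. The entropy objective in Step 1 is borrowed from decremental matching (Jambulapati et al. 2022).

*Proof.* Put $c=s\delta/\Lambda$, and call a set *cheap* if its cost is at most $c$. For $C\subseteq V$, let $P(C)$ be the convex hull of the indicator vectors of the $\delta$-expensive subsets of $C$ of size at most $s$. Define the strictly concave function

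$$\Phi(y)=\sum_iy_i\ln(en/y_i),$$

where terms with $y_i=0$ vanish. Fix an order on $V$. Given a cheap set $S$, start with $C=V$ and perform the following round as long as $\alpha_\delta(C)\ge s$.

1. Let $y$ be the maximizer of $\Phi$ on $P(C)$. Set $D=\operatorname{supp}y$ and $T=\varnothing$.
2. Let $\mathcal I=\{I\subseteq D:T\cup I\text{ is cheap}\}$, and define $\nu$ as in Lemma 4. If some $i\in D$ violates (3), take the first such $i$ and delete it from $D$. Add it to $T$ if $i\in S$. Repeat this step until no violation remains.
3. Let $X=\operatorname{supp}y\setminus D$, and replace $C$ by $C\setminus X$.

We always have $T\subseteq S$, so $\mathcal I$ contains $\varnothing$.

*Each round has $|T|\le s/(k\ln2)$.* Let $Z(T,D)=\sum_{I\in\mathcal I}\prod_{i\in I}(y_i/k)$. Initially $Z\le e^{y(V)/k}\le e^{s/k}$, and always $Z\ge1$. Deleting an element from $D$ cannot increase $Z$. The probability in (3) equals

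$$\Big(1+\frac{y_i}k\Big)\frac{Z(T\cup\{i\},D\setminus\{i\})}{Z(T,D)}.$$

So each addition to $T$ at least halves $Z$, which proves the claim.

*Each round ends with $y(D)\le s/4$.* This is the only place where the gap is used. Let $p=y/5$ on $D$ and $p=0$ elsewhere. Since $y\in P(C)$, there is a random $\delta$-expensive set $W$ with marginals $y$. Output $W\cap D$ with probability $1/5$, and $\varnothing$ otherwise. The output has marginals $p$, so $f^+(p)\ge\delta\,p(V)$.

On the other hand, Lemma 4 applies at the end of Step 2. By subadditivity, $f(R)\le kc+\sum_{i\in R\setminus Y}f(i)$. Hence

$$\delta\,p(V)\le\kappa F(p)\le\kappa kc+\kappa e^{-k/8}\sum_{i\in D}p_if(i).$$

In (A), condition (3) implies $f(i)\le c$ on $D$, so the last term is at most $\kappa c$. In (B), $f(i)\le1=\delta$, so the last term is at most $\delta p(V)/2$. In both cases $\delta p(V)\le2\kappa kc$. Therefore $y(D)\le10\kappa kc/\delta=s/4$.

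*There are at most $1+4\ln n$ rounds.* At the start of a round, $P(C)$ contains the indicator vector of an $s$-set. In particular $s\le n$. Together with Jensen's inequality, this gives

$$s\ln(en)\le\Phi(y)\le y(V)\ln\frac{en^2}{y(V)}\le s\ln(en^2).\tag{4}$$

The third expression increases with $y(V)$ on $(0,n^2]$. At $y(V)=s/2\ge1$ it is at most $(s/2)\ln(en^2)<s\ln(en)$. So $y(V)>s/2$, and hence $y(X)\ge s/4$.

Let $y'$ maximize $\Phi$ on $P(C\setminus X)\subseteq P(C)$. It vanishes on $X$. For $0<t<1$, use concavity outside $X$ and compute directly on $X$ to get

$$\Phi(y)\ge\Phi(ty+(1-t)y')\ge t\,\Phi(y)+(1-t)\,\Phi(y')+t\ln(1/t)\,y(X).$$

Rearranging, dividing by $1-t$, and letting $t\to1$ gives $\Phi(y)-\Phi(y')\ge y(X)\ge s/4$. By (4), the maximum of $\Phi$ at the start of a round lies in an interval of length $s\ln n$. The claim follows.

*The containers.* Let $T^*\subseteq S$ be the union of the sets $T$ over all rounds. Then $|T^*|\le\eta s$. Let $C^*$ be the final value of $C$, and take $C^*\cup T^*$ as the container of $S$. It contains $S$, because each member of $S$ removed from $C$ was added to some $T$. Moreover,

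$$\alpha_\delta(C^*\cup T^*)\le s+f(T^*)/\delta\le s+c/\delta\le2s.$$

The procedure consults $S$ only to ask whether a deleted element belongs to it. The answer is yes exactly when that element belongs to $T^*$. Thus $T^*$ determines the whole run, and hence the container. There are at most $(n+1)^{\eta s}$ possibilities for $T^*$. □

We now build the matroid. Its rank formula adapts the construction of Balcan and Harvey (2018), which needs a family of nearly disjoint sets. The menus let us make an arbitrary family nearly disjoint.

**Lemma 6.** *Let $\mathcal C$ be a finite indexed family of subsets of $V$ with positive integer weights $b(C)$. Suppose that, for some $\Delta\ge1$ and every $b$, at most $\Delta^b$ members have weight $b$. Define*

$$\tau(S)=\min_{J\subseteq\mathcal C}\Big(b(J)+\Big|S\setminus\bigcup_{C\in J}C\Big|\Big),\qquad b(J)=\sum_{C\in J}b(C).$$

*For every integer $m\ge17n^2\Delta$ there is a min-rank function $\rho$ with $m$ options such that $\tau\le\rho\le2\tau$.*

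*Proof.* The menu of $i$ is $\{i\}\times[m]$. For each $C\in\mathcal C$ and $i\in C$, draw a label $\chi_C(i)\in[m]$ uniformly and independently. Put

$$L(J)=\{(i,\chi_C(i)):C\in J,\ i\in C\},\qquad\omega(J)=\sum_{C\in J}|C|-|L(J)|.$$

Call $J$ *admissible* if $b(J)\le2n$. We first find labels such that $\omega(J)\le b(J)$ for every admissible $J$.

Fix a nonempty admissible $J$ and let $b=b(J)$. Expose its at most $nb$ labels one at a time. Each repeats an earlier pair with conditional probability at most $|J|/m\le2n/m$, and $\omega(J)$ counts the repeats. Therefore

$$\Pr[\omega(J)\ge b]\le\binom{nb}b\Big(\frac{2n}m\Big)^b\le\Big(\frac{2en^2}m\Big)^b\le(3\Delta)^{-b}.$$

The sum of these bounds over all nonempty $J$ is at most

$$\prod_{C\in\mathcal C}\big(1+(3\Delta)^{-b(C)}\big)-1\le\exp\Big(\sum_{b\ge1}3^{-b}\Big)-1<1.$$

So suitable labels exist, and we fix them. For $U\subseteq V\times[m]$, define

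$$\psi(U,J)=2b(J)-\sum_{C\in J}|C|+|U\cup L(J)|,\qquad r(U)=\min\Big\{n,\ \min_{J\text{ admissible}}\psi(U,J)\Big\}.$$

Since $\psi(U,J)=2b(J)-\omega(J)+|U\setminus L(J)|$, every admissible $J$ satisfies

$$b(J)+|U\setminus L(J)|\le\psi(U,J)\le2b(J)+|U\setminus L(J)|.\tag{5}$$

The function $r$ is integer valued and nondecreasing, with $0\le r(U)\le|U|$. It is a matroid rank function once we check that

$$r(U\cup U')+r(U\cap U')\le r(U)+r(U').$$

If $r(U)=n$ or $r(U')=n$, this follows from monotonicity. Otherwise let $J$ and $J'$ attain the two minima. By (5), both have weight below $n$, so $J\cup J'$ and $J\cap J'$ are admissible. Put $A=U\cup L(J)$ and $A'=U'\cup L(J')$. Then

$$(U\cup U')\cup L(J\cup J')=A\cup A',\qquad(U\cap U')\cup L(J\cap J')\subseteq A\cap A'.$$

The other terms of $\psi$ are additive in $J$. Hence

$$\psi(U\cup U',J\cup J')+\psi(U\cap U',J\cap J')\le\psi(U,J)+\psi(U',J'),$$

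as required.

Let $\rho(S)=\min_\sigma r(\sigma(S))$. A customer outside $\bigcup_{C\in J}C$ has no option in $L(J)$. So (5) gives $\psi(\sigma(S),J)\ge\tau(S)$ for all $\sigma$ and all admissible $J$. Also $\tau(S)\le|S|\le n$. Thus $\rho\ge\tau$.

Conversely, let $J$ attain $\tau(S)$. It is admissible. Give each customer in $\bigcup_{C\in J}C$ an option in $L(J)$. Then (5) gives $r(\sigma(S))\le2\tau(S)$. □

*Proof of Theorems 2 and 3.* Fix $\delta$. Apply Lemma 6 to the disjoint union of $\mathcal C_2,\dots,\mathcal C_n$, giving weight $s$ to the members of $\mathcal C_s$. Call the resulting functions $\tau_\delta$ and $\rho_\delta$. In (A) we take $\Delta=n+1$ and $m=17n^2(n+1)\le26n^3$. In (B) we take $\Delta=(n+1)^\eta$ and $m=n^{O(\log n)}$.

Lemma 5(ii) and the subadditivity of $\alpha_\delta$ give $\alpha_\delta\le2\tau_\delta\le2\rho_\delta$. Now let $S\subseteq V_\delta$ be nonempty, so that $f(S)\ge\delta$. The integer $s=\lceil\Lambda f(S)/\delta\rceil$ satisfies $2\le s\le2\Lambda f(S)/\delta$. We have $\tau_\delta(S)\le s$, by Lemma 5(i) if $s\le n$ and trivially otherwise. Consequently

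$$\alpha_\delta(S)\le2\rho_\delta(S)\le8\Lambda f(S)/\delta\qquad\text{for all }S\subseteq V_\delta.\tag{6}$$

The map $S\mapsto\rho_\delta(S\cap V_\delta)$ is again a min-rank function: replace the menu of each customer outside $V_\delta$ by a single loop.

In (B), we have $f(S)=f(S\cap V_1)=\alpha_1(S\cap V_1)$. So (6) proves Theorem 3.

In (A), define

$$\tilde f(S)=4\sum_\delta\delta\,\rho_\delta(S\cap V_\delta).$$

Only finitely many $V_\delta$ are nonempty. Lemma 3 and (6) give $\tilde f\ge f$. For the upper bound, split $\sum_\delta\delta\rho_\delta(S\cap V_\delta)$ into three ranges.

- Terms with $\delta>f(S)$ vanish, because $S\cap V_\delta=\varnothing$.
- Terms with $\delta<f(S)/n$ total at most $2f(S)$, because $\rho_\delta\le n$.
- At most $\log_2(2n)$ terms remain, and each is at most $4\Lambda f(S)$ by (6).

Hence $\tilde f\le(8+16\Lambda\log_2(2n))f=O(\kappa\log^2n)f$.

Finally, each customer lies in at most $\log_2(8n)$ of the sets $V_\delta$. Let a new option for her be a tuple with one old option for each of these scales. For a set $U$ of new options, let $U_\delta$ be the set of their components at scale $\delta$. Put $g(U)=4\sum_\delta\delta\,r_\delta(U_\delta)$, where $r_\delta$ is the matroid rank at that scale. This is a submodular cost function, and its menu cost is $\tilde f$. Each menu has at most $(26n^3)^{\log_2(8n)}$ options. □

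### 2.4. Extension to Finite Domains

Let $f$ be nondecreasing on $\prod_i\{0,\dots,K_i\}$, with $f(0)=0$ and $f(\xi\vee\xi')\le f(\xi)+f(\xi')$. Here $\vee$ is the coordinatewise maximum. Define $\kappa(f)$ as before, over all marginal distributions.

Following Agrawal et al. (2012, §2.3), create a binary customer $(i,j)$ for each $1\le j\le K_i$. Let $\Theta(S)_i$ be the largest $j$ with $(i,j)\in S$, or $0$ if there is none. Then $f'=f\circ\Theta$ is a subadditive cost function. The first inequality below is their reduction. The second is needed for the converse.

**Lemma 7.** *$\kappa(f)\le\kappa(f')\le\frac e{e-1}\kappa(f)$.*

*Proof.* Given a random vector $\xi$, the set $\{(i,\xi_i):\xi_i>0\}$ has cost $f(\xi)$ and marginals $p_{ij}=\Pr[\xi_i=j]$. The coordinates of $\Theta(R(p))$ are independent, and each is stochastically dominated by the corresponding $\xi_i$. This proves the first inequality.

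For the second, let $S$ have arbitrary marginals $p$, and put $\xi=\Theta(R(p))$. For $j\ge1$,

$$\Pr[\xi_i\ge j]\ge(1-1/e)\min\Big\{1,\sum_{l\ge j}p_{il}\Big\}\ge(1-1/e)\Pr[\Theta(S)_i\ge j].$$

Let $\xi'$ equal $\Theta(S)$ with probability $1-1/e$, and $0$ otherwise. Each $\xi'_i$ is stochastically dominated by $\xi_i$. So we can raise the coordinates of $\xi'$ at random until they have the marginals of $\xi$. Therefore

$$(1-1/e)\,\mathbb E f'(S)\le\kappa(f)\,\mathbb E f(\xi)=\kappa(f)\,\mathbb E f'(R(p)).\qquad\square$$

Corollary 1 thus holds for $f$, with $\gamma(f')$ in place of $\gamma(f)$ and $n=\sum_iK_i$.

## 3. Lower Bounds

We show that Theorem 1 is tight, and that Theorem 2 needs both the menus and subadditivity.

**Lemma 8.** *There are min-rank functions with $m\le n$, with $\ell$ arbitrarily large, and with gap $\Omega(\ell/\ln\ell)$.*

*Proof.* We lengthen the blocks in the example of Agrawal et al. (2012, Lemma 5). Let $K\ge3$ and $t=\lceil\ln K\rceil$, and take disjoint blocks $A_1,\dots,A_K$ of size $Kt$. A customer's options are the transversals of the blocks that contain her, and $g$ counts the distinct transversals used. This is a matroid rank function. We have $m=(Kt)^{K-1}$ and $f(S)=\max_j|S\cap A_j|$.

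Let $p_i=1/K$. A uniformly random block shows that $f^+(p)\ge Kt$. On the other hand,

$$F(p)\le\ln\sum_j\mathbb E\,e^{|R(p)\cap A_j|}\le\ln K+(e-1)t\le et.$$

So $\kappa(f)\ge K/e$. If necessary, add customers of zero cost until $n\ge m$. Then $\ell=\Theta(K\ln K)$. □

**Lemma 9.** *For every square $n\ge4$ there is a menu cost $f$ with two options, and hence with gap $O(\log n)$, such that every submodular cost function $g$ on $V$ with $f\le g\le\gamma f$ has $\gamma\ge n^{1/4}/2$.*

*Proof.* The argument is in the spirit of Immorlica et al. (2008). The customers are the edges of $K_{d,d}$, where $n=d^2$, and $f(S)$ is the size of a minimum vertex cover of $S$.

Let $t=\lfloor\sqrt d\rfloor$. Draw right vertices $v_1,\dots,v_t$ uniformly and independently, and let $B$ be the set of edges meeting them. Then $g(B)\le\gamma t$. Let $M$ be an independent uniform perfect matching, with edge $e_u$ at the left vertex $u$.

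The edges $uv_1,\dots,uv_t,e_u$ are independent and uniform in the star of $u$. Their expected successive marginal costs are nonincreasing and total at most $\gamma$. So the expected marginal cost of $e_u$ given $B$ is at most $\gamma/(t+1)$. It follows that

$$d\le\mathbb E g(M)\le\gamma t+\frac{d\gamma}{t+1}\le2\gamma\sqrt d.\qquad\square$$

**Lemma 10.** *For even $n$ there is a cost function $f$ with $\kappa(f)\le15$ such that every subadditive $\tilde f$ with $f\le\tilde f\le\gamma f$ has $\gamma\ge n/4$.*

*Proof.* Split $V$ into halves $A$ and $B$, and let

$$f(S)=\mathbf 1[S\ne\varnothing]+\min\{|S\cap A|,|S\cap B|\}.$$

Then $n/2\le\tilde f(V)\le\tilde f(A)+\tilde f(B)\le2\gamma$.

Put $u=\min\{p(A),p(B)\}$ and $w=\min\{1,p(V)\}$. We have $f^+(p)\le w+u$ and $F(p)\ge(1-1/e)w$. If $u\le8$, then $u\le8w$, so $f^+(p)\le15F(p)$. If $u>8$, Chebyshev's inequality shows that each of the two independent counts is at least $u/2$ with probability at least $1/2$. Then $F(p)\ge u/8$, so $f^+(p)\le9F(p)$. □

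## 4. Applications

### 4.1. Shared Resources with Economies of Scale

Suppose each customer has at most $m$ service plans. Plan $a$ puts load $w_{aj}\ge0$ on resource $j$. After the first-stage decision $\mathbf x$, resource $j$ has a nondecreasing concave cost $\phi_{j,\mathbf x}$ with $\phi_{j,\mathbf x}(0)=0$. A fixed charge, meaning a jump at zero, is allowed. In the second stage the planner chooses the cheapest combination of plans.

**Proposition 1.** *Every such problem has $\mathrm{POC}=O(\ell/\ln\ell)$, where $\ell=\ln(en^2m)$. This order is attained for set cover costs.*

*Proof.* The function $g(U)=\sum_j\phi_{j,\mathbf x}\big(\sum_{a\in U}w_{aj}\big)$ is a submodular cost function. Apply Theorem 1 and Lemma 1(b). Tightness follows from Lemmas 8 and 1(c). □

The model includes weighted set cover, nonmetric and multilevel facility location, and buy-at-bulk network design over a list of permitted routes.

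### 4.2. Stochastic Directed Steiner Tree

A digraph with nonnegative arc costs has $N$ nodes, a root, and $n$ potential terminals reachable from the root. Some arcs are bought in the first stage. More are bought in the second stage to reach the terminals that appear.

**Proposition 2.** *This problem has $\mathrm{POC}=O(\log^2n\,\log N)$.*

*Proof.* Fix the first stage, give the purchased arcs cost zero, and let $f$ be the resulting Steiner tree cost. We use the height reduction theorem (Zelikovsky 1997, Helvig et al. 2001). It states that for every integer $d\ge1$ and every terminal set $S$, the metric closure contains a rooted tree of depth at most $d$ that reaches $S$ and costs $O(d|S|^{1/d})f(S)$.

Take $d=\lceil\log_2n\rceil$. Let a terminal's options be the paths to it from the root with at most $d$ arcs in the metric closure. Let $g$ be the cost of the union of the chosen paths. This defines a menu cost $\tilde f$ with at most $N^d$ options, and $f\le\tilde f\le O(\log n)f$. Apply Theorem 1 and Lemma 1. □

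### 4.3. Adding Recourse Choices

Additional flexibility might help much more under independent demands than under correlated ones, and so enlarge the gap. The two directions of the characterization together limit this effect.

**Proposition 3.** *Let $f$ be a subadditive cost function on a set $E$ of size $N$, partitioned into nonempty menus $E_i$, $i\in V$. Then $f^\downarrow(S)=\min_\sigma f(\sigma(S))$ has gap $O(\kappa(f)\log^4N)$.*

*Proof.* Theorem 2 gives a menu cost $\tilde f$ on $E$ with $N^{O(\log N)}$ options and $f\le\tilde f\le O(\kappa(f)\log^2N)f$. The same inequalities hold between $f^\downarrow$ and $\tilde f^\downarrow$. Merging the menus of all elements of $E_i$ shows that $\tilde f^\downarrow$ is a menu cost with $N^{O(\log N)}$ options. Its gap is $O(\log^2N)$ by Theorem 1. Apply Lemma 1(a). □

For example, suppose $q$ suppliers have subadditive costs $f_1,\dots,f_q$, each with gap at most $\kappa$. Take $E=V\times[q]$ and $f(U)=\sum_jf_j(\{i:(i,j)\in U\})$, which also has gap at most $\kappa$. Then the cost of the best division of the customers among the suppliers has gap $O(\kappa\log^4(nq))$.

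### 4.4. Cost Sharing and Contention Resolution

Any method of bounding the gap now yields a representation. We record two instances.

A *$c$-balanced contention resolution scheme* for a downward-closed family $\mathcal D$ does the following. For each $y$ in the convex hull of the indicator vectors of $\mathcal D$, it selects a member of $\mathcal D$ inside $R(y)$ that contains each $i$ with probability at least $cy_i$.

**Proposition 4.**

(a) *A subadditive cost function with a $\beta$-budget-balanced cross-monotonic cost-sharing scheme is within a factor $O(\beta\log^2n)$ of a nonnegative combination of min-rank functions with $O(n^3)$ options.*

(b) *If $\mathcal D$ has a $c$-balanced contention resolution scheme, where $0<c\le1$, then its rank function is within a factor $O(c^{-1}\ln(2/c))$ of a min-rank function with $n^{O(\log n)}$ options.*

*Proof.* In (a), the gap is at most $2\beta$ by Agrawal et al. (2012, Theorem 4). Apply Theorem 2.

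In (b), let $S$ have marginals $p$, and let $y\le p$ be the marginals of a largest member of $\mathcal D$ inside $S$. Then

$$\mathbb E f(S)=y(V)\le F(y)/c\le F(p)/c.$$

So the gap is at most $1/c$, and Theorem 3 applies. □

## 5. Conclusions

Submodularity has served as a sufficient condition for ignoring correlations. Among monotone subadditive costs on finite domains, and up to polylogarithmic factors, it is also necessary, once each customer may be served in polynomially many ways and sums are allowed. Guarantees obtained from cost sharing or contention resolution are accounted for by the same structure.

Three questions remain open. We do not know how far the factor $\log^2n$ in Theorem 2 can be reduced. We do not know whether a single menu cost with polynomial menus can replace the sum. Finally, Lemma 10 shows that costs that are not subadditive can have a small gap for other reasons, and these have yet to be described.
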